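# Tight Flow-Cut Gaps for 2-Route Cut Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-route multicut* problem asks for a cheapest set of edges in an undirected graph whose removal leaves none of $h$ given node pairs joined by two edge-disjoint paths. Chekuri and Khanna gave an $O(\log^2 n\log h)$-approximation for $n$-node graphs, and the best ratio obtained since is $O(\log h\log\log h)$. We give a randomized $O(\log h)$-approximation and conclude that the worst-case gap between 2-route cuts and 2-route flows is $\Theta(\log h)$. We also show that on every graph the worst-case 2-route gap is at most a constant times the worst-case gap of ordinary multicut, so it is constant on planar graphs. For a single source we obtain a 4-approximation, answering a question of Chekuri and Khanna. The $O(\log h)$ ratio extends to node costs and to node-disjoint paths. The comparison with ordinary multicut fails for three routes, where the gap can be $\Omega(\log h/\log\log h)$ in series-parallel graphs.

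## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with non-negative edge costs $c(e)$. A set $F\subseteq E$ is said to *$K$-separate* two nodes if $G-F$ has fewer than $K$ edge-disjoint paths between them. A *$K$-route cut* for a list of node pairs is a set that $K$-separates all of them. The case $K=1$ gives the classical cut problems. This paper is about $K=2$, and about how much is lost in passing from one route to two.

These cuts are the counterpart of the multi-route flows of Kishimoto [13] (see also [1]). Such a flow is a fractional packing of $K$-tuples of edge-disjoint paths, each tuple joining one of the pairs, with $c$ serving as capacities. Every $K$-route cut meets every tuple, so its cost is at least the value of the packing. The ratio of the minimum cut to the maximum packing is the *flow-cut gap*. For $K=1$ and $h$ pairs its worst-case value is $\Theta(\log h)$ [10]. Chekuri and Khanna [5] proved the first poly-logarithmic bounds for $K=2$ and left the right order of the gap open.

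**2-route Cut Problems:** We consider the four problems of [5].

- *Single-source multiple-sink:* 2-separate $s$ from each of $t_1,\dots,t_h$ at least cost.
- *Multiway cut:* 2-separate every two of $h$ given terminals at least cost.
- *Multicut:* 2-separate the pairs $s_1t_1,\dots,s_ht_h$ at least cost.
- *Sparsest cut:* given $h$ pairs, minimize the cost of an edge set divided by the number of pairs it 2-separates.

In the *node-disjoint* variants the two paths are required to be internally node-disjoint. In the *node-weighted* variants one deletes nodes. Unless we say otherwise, paths are edge-disjoint and edges are deleted.

**Results:** All our ratios are measured against the natural LP relaxation. The randomized algorithms always return a feasible cut, and their ratios bound its expected cost.

Our main result is an $O(\log h)$-approximation for 2-route multicut (Theorem 2). It improves the $O(\log^2 n\log h)$ bound of [5] and the $O(\log h\log\log h)$ bound of Guruganesh, Sanità and Swamy [11], which to our knowledge was the best known. It matches the lower bound on the flow-cut gap.

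The proof also compares the two problems graph by graph. Let $\gamma_K(G)$ be the supremum of the $K$-route flow-cut gap on $G$ over all costs and all lists of pairs. We show (Theorem 3) that
$$\gamma_2(G)\le 16\,(\gamma_1(G)+1).$$
Thus the 2-route gap is $O(1)$ on planar graphs and $O(\log \ell)$ on $K_\ell$-minor-free graphs.

Chekuri and Khanna asked whether the LP yields a constant factor for the single-source problem. We show that it yields a factor of 4 (Theorem 1); the previous bound was $O(\log h)$ [2]. We also obtain $O(\log h)$ for multiway cut and sparsest cut (Corollary 2), and for node-disjoint multicut with either edge or node costs (Theorem 4). Finally, $\gamma_3(G)$ is not bounded by any function of $\gamma_1(G)$ (Theorem 5).

**Algorithmic ideas:** The algorithms of [2, 6, 11] find one cut and recurse, and the recursion costs an additional factor. Ours has no recursion. It first cuts the graph into clusters of small radius under ordinary distances. In the edge-disjoint case this is the only step that loses more than a constant.

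A cluster of small radius may still contain pairs that have no short pair of disjoint paths. It does, however, come with a shallow shortest path tree. We label the nodes of this tree by a function $g$ that estimates the additional length needed for a second path from the root. For a threshold $\theta$, the nodes with $g>\theta$ form subtrees. We delete all edges leaving each subtree, except the tree edge to its parent.

The function $g$ can increase sharply across a very short edge, which would ruin the usual analysis of a threshold cut. But this happens only on the edges that we keep, and an edge of length $x$ is deleted only for thresholds in an interval of length $x$. Because the tree is shallow, differences of $g$ also control the two-path distance from a node to each of its ancestors. One randomly shifted sequence of thresholds therefore handles all the pairs in a cluster.

The function $g$ is a variant of the labels that Suurballe and Tarjan [19] use to compute shortest pairs of disjoint paths. Our contribution is to use it for rounding and to prove the estimate for ancestors. The clusters come from the procedure of Călinescu, Karloff and Rabani [4], which [5] also adapts. The telescoping sums in Sections 4.3 and 5.2 follow Fakcharoenphol, Rao and Talwar [9], and Section 5 uses heavy children as in [18].

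**Related Work:** Barman and Chawla [2] obtained $O(\log^2h)$ for 2-route multicut, including the node-disjoint and node-weighted variants. Chuzhoy, Makarychev, Vijayaraghavan and Zhou [6] obtained $O(\log^{1.5}h)$ for both kinds of disjointness. The bound of [11] comes from recursive region growing in the style of [17, 8], and that paper also treats node variants. A similar $\log\log$ factor for low-stretch spanning trees is removed in a recent preprint of Hajiaghayi [12], which we do not use. For $K\ge3$ see [3, 6, 11, 15, 16].

## 2 Preliminaries

Graphs may have parallel edges but no loops. We assume $h\ge 2$ and write $H_k=1+1/2+\dots+1/k$, with $H_0=0$. Given lengths $x:E\to\mathbb R_{\ge0}$, let $d_1(u,v)$ be the shortest path distance, and let $d_2(u,v)$ be the least total length of two edge-disjoint $u$-$v$ paths. Either may be infinite. The word "distance" refers to $d_1$.

**LP Relaxation:** We use the relaxation of [5]:
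$$\min\ c\cdot x\quad\text{subject to}\quad d_2(s_i,t_i)\ge1\ \ (1\le i\le h),\qquad x\ge0 .$$
It has one linear constraint for each pair of disjoint paths. The constraints can be separated by minimum cost flow, so the LP is solvable in polynomial time. Its dual is the maximum 2-route flow problem, and hence its integrality gap is the flow-cut gap. The relaxations for $K$ routes and for node-disjoint paths are analogous. An element is made undeletable by fixing its variable at zero.

**Node Costs:** Call a random edge set $F$ *$\beta$-light* if, for every node $v$ and every $\lambda\ge0$,
$$\Pr[F\text{ contains an edge at }v\text{ of length at most }\lambda]\le\beta\lambda .$$
The parameter $\beta$ adds under unions. The set of all edges longer than $R$ is $(1/R)$-light.

Lightness lets us handle node costs. The node-weighted LP has variables $y(v)\ge0$ and requires $y(P)+y(Q)\ge1$ for all disjoint $s_i$-$t_i$ paths $P,Q$, where $y(P)$ is the sum over the nodes of $P$. Given a solution, put
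$$x(uv)=2\max\{y(u),y(v)\}.\tag{1}$$
Then $x(P)\ge y(P)$ for every path with at least one edge, so $x$ is feasible for the edge LP. Suppose that $F$ is a $\beta$-light 2-route cut. For each edge of $F$, delete an end with the larger value of $y$. The result is a feasible node cut that contains $v$ with probability at most $2\beta y(v)$, so it is a $2\beta$-approximation.

### 2.1 A Partitioning Lemma

Let $A_1,\dots,A_N$ be node sets, possibly with repetitions, and let $\rho$ be a random radius. Order the sets uniformly at random, independently of $\rho$. Assign each node to the first set within distance $\rho$ of it. The unassigned nodes form one further class. We call this the *CKR partition*. A node set is *split* if it meets two classes. The following estimate is from [4, 9].

**Lemma 1** *Let $S$ be a node set. Let $\delta_j$ and $\delta'_j$ be the least and the greatest distance from a node of $S$ to $A_j$, and number the sets so that $\delta_1\le\dots\le\delta_N$. Then*
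$$\Pr[S\text{ is split}]\le\sum_{j=1}^N\frac1j\Pr[\delta_j\le\rho<\delta'_j].$$

**Proof:** Suppose $S$ is split, and let $A_j$ be the first set in the random order with $\delta_j\le\rho$. Then $\rho<\delta_j'$, or else $A_j$ would receive all of $S$. Also $A_j$ precedes $A_1,\dots,A_{j-1}$. This last event has probability $1/j$ and is independent of $\rho$. $\square$

Note that $\delta'_j$ exceeds $\delta_j$ by at most the diameter of $S$.

## 3 Single-Source 2-Route Cuts

Consider a connected graph with lengths $x$ and a root $r$. Let $T$ be a shortest path tree from $r$, and put $d(v)=d_1(r,v)$. We write $T[u,w]$ for the tree path between $u$ and $w$, and $T_p$ for the set of descendants of $p$, including $p$.

Each edge gives two *arcs*, one in each direction, of the same length as the edge. A tree edge directed from parent to child is a *down arc*, and its reverse is an *up arc*. Every arc that is not a down arc is called *spare*.

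For each spare arc $(u,w)$ along an edge $e$, and each node $z$ of $T[u,w]$, we allow a *jump* from $z$ to $w$. The jump *uses* this arc and has cost $x(e)$. Let $g(v)\in[0,\infty]$ be the least cost of a sequence of jumps from $r$ to $v$. It can be computed as a shortest path distance. We have $g(r)=0$ and
$$g(w)\le g(z)+x(e)\qquad\text{for every spare arc }(u,w)\text{ along }e\text{ and every }z\in T[u,w].\tag{2}$$

For $\theta\ge0$, a *$\theta$-piece* is a component of the subforest of $T$ induced by $\{v:g(v)>\theta\}$. It does not contain $r$. Its *stem* is the tree edge joining its top node to the parent of that node. Let $F_\theta$ consist of the edges that leave some $\theta$-piece and are not the stem of that piece. Once $F_\theta$ is deleted, at most one edge leaves each $\theta$-piece.

**Lemma 2** *For an edge $e=uw$, let $\tau(e)$ be the minimum of $g$ on $T[u,w]$. If $e\in F_\theta$, then $\tau(e)\le\theta<\tau(e)+x(e)$, and both $g(u)$ and $g(w)$ are within $x(e)$ of $\theta$.*

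**Proof:** Name the ends so that $w$ lies in a piece $X$, $u\notin X$, and $e$ is not the stem of $X$. The only down arc entering $X$ runs along the stem, so $(u,w)$ is spare. Some node of $T[u,w]$ has $g\le\theta$, since otherwise $u\in X$. By (2),
$$\tau(e)\le\theta<g(w)\le\tau(e)+x(e).$$
This proves the first claim and the claim about $w$. It also gives $g(u)\ge\tau(e)>\theta-x(e)$.

If $(w,u)$ is spare, then $g(u)\le\tau(e)+x(e)\le\theta+x(e)$. Otherwise $u$ is a child of $w$ outside $X$, and so $g(u)\le\theta$. $\square$

The next two lemmas turn cheap jump sequences into short disjoint paths.

**Lemma 3** *Let $A$ be a set of arcs. Let $P,Q$ be arc-disjoint directed paths from $p$ to $v$ that use only down arcs and arcs of $A$. Then*
$$d_2(p,v)\le x(P)+x(Q)\le2\big(d(v)-d(p)\big)+2x(A).$$

**Proof:** A down arc $(u,w)$ has length $d(w)-d(u)$. Any arc $(u,w)$ along an edge $e$ satisfies $x(e)\le d(w)-d(u)+2x(e)$. Summing along $P$ and $Q$ gives the second inequality. For the first, cancel opposite arcs of the same edge. What remains is an integral flow of value 2 that uses each edge at most once. $\square$

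**Lemma 4** *Let $z_0,\dots,z_k$ be a jump sequence, and let $X$ induce a connected subgraph of $T$. If $z_k\in X$ and no arc used by the sequence enters $X$, then $z_0\in X$.*

**Proof:** Suppose $z_j\in X$ and the jump to $z_j$ uses $(u,z_j)$. Then $u\in X$, so $T[u,z_j]\subseteq X$, and hence $z_{j-1}\in X$. $\square$

**Lemma 5** *Every node $v\ne r$ satisfies $d_2(r,v)\le2d(v)+2g(v)$.*

**Proof:** Assume $g(v)<\infty$, and let $A$ be the set of arcs used by a cheapest jump sequence from $r$ to $v$. Let $X$ contain $v$ but not $r$. Each component that $X$ induces in $T$ has its own down arc entering $X$. If there is only one component, then an arc of $A$ also enters $X$, by Lemma 4. By Menger's theorem, the down arcs and $A$ contain two arc-disjoint paths from $r$ to $v$. Apply Lemma 3. $\square$

Now let $x$ be feasible for a single-source instance. Restrict the graph to the component of $s$ and take $r=s$. The algorithm is as follows.

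1. Choose $\theta$ uniformly from $(0,1/2)$.
2. Delete every edge $uv$ with $d(u)<\theta\le d(v)$.
3. Delete $F_{1/2-\theta}$.

A sink $t$ with $d(t)\ge\theta$ is disconnected from $s$ in Step 2. For any other sink, Lemma 5 gives $g(t)\ge1/2-d(t)>1/2-\theta$. Such a sink lies in a $(1/2-\theta)$-piece, and Step 3 2-separates it from $s$.

Each of Steps 2 and 3 deletes $e$ with probability at most $2x(e)$; for Step 3 this follows from Lemma 2. There are only $O(n)$ different outputs, so we can try them all.

Finally, an edge at $v$ of length at most $\lambda$ is deleted only if $\theta$ is within $\lambda$ of $d(v)$ or of $1/2-g(v)$. The random cut is therefore 8-light. We have proved the following.

**Theorem 1** *The single-source 2-route cut problem has a deterministic 4-approximation relative to the LP. Its node-weighted variant has a randomized 16-approximation.*

## 4 2-Route Multicut

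Let $x$ be a feasible LP solution and put $R=1/16$.

1. Delete all edges longer than $R$, and call the remaining graph $G'$.
2. Form the CKR partition of $G$ for the sets $\{s_1\},\dots,\{s_h\}$, with $\rho$ uniform in $[R/2,R]$. Delete the edges between different classes. The class assigned to $s_i$ is a *cluster* with *center* $s_i$.
3. Choose $\alpha$ uniformly from $[0,R)$, and call $\alpha,\alpha+R,\alpha+2R,\dots$ the *levels*. For each cluster $C$, with center $r$, do the following.
   - Let $B$ be the subgraph of $G'$ induced by all nodes within distance $R$ of $r$. Let $T$ be a shortest path tree of $B$ rooted at $r$.
   - Add to $B$ a *dummy edge* of length 1 parallel to each edge of $T$. Compute $g$ and the sets $F_\theta$ in this graph, as in Section 3.
   - Delete every edge of $G'$ that has both ends in $C$ and belongs to $F_\theta$ for some level $\theta$.

A path of length at most $R$ survives Step 1. Hence $B$ is connected, contains $C$, and has $d(v)\le R$ for all its nodes. The graphs $B$ of different clusters may overlap, but each causes deletions only inside its own cluster. The dummy edges ensure that $g\le n$, so only $O(n)$ levels matter.

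### 4.1 Feasibility

Fix a cluster and its graph $B$, including the dummy edges. Up arcs are spare, so applying (2) along a tree path gives
$$g(p)\le g(z)+R\qquad\text{for all }z\in T_p.\tag{3}$$
The main step is to extend Lemma 5 from the root to an arbitrary ancestor.

**Lemma 6** *If $p$ is a proper ancestor of $v$, then in $B$ we have $d_2(p,v)\le2\big(g(v)-g(p)\big)+6R$.*

**Proof:** Take a cheapest jump sequence $r=z_0,\dots,z_k=v$. Let $i$ be the least index such that $z_i,\dots,z_k$ all lie in $T_p$. By (3), the part of the sequence from $z_i$ onward costs at most
$$g(v)-g(z_i)\le g(v)-g(p)+R.$$

If $z_i=p$, set $i'=i$. Otherwise $i\ge1$ and $z_{i-1}\notin T_p$. The arc used to jump to $z_i$ then has its tail outside $T_p$, because $z_{i-1}$ lies on the tree path between its ends. This arc enters $T_p$ at a node other than $p$. It is therefore not on a dummy edge, and its length is at most $R$. In this case set $i'=i-1$.

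In both cases the sequence $z_{i'},\dots,z_k$ starts outside $T_p\setminus\{p\}$ and costs at most $g(v)-g(p)+2R$. Let $A$ consist of the arcs it uses and the up arcs from $p$ to $r$. Then
$$x(A)\le g(v)-g(p)+2R+d(p).$$

Let $X$ contain $v$ but not $p$. Some down arc of $T[p,v]$ enters $X$. Suppose that no other down arc and no arc of $A$ does. Then $r\notin X$, because of the up arcs in $A$. Each component that $X$ induces in $T$ thus has its own entering down arc, so there is just one component. It follows that $X\subseteq T_p\setminus\{p\}$. But Lemma 4 gives $z_{i'}\in X$, a contradiction.

So the down arcs and $A$ contain two arc-disjoint paths from $p$ to $v$. By Lemma 3,
$$d_2(p,v)\le2d(v)+2\big(g(v)-g(p)\big)+4R,$$
and $d(v)\le R$. $\square$

**Lemma 7** *The algorithm 2-separates every pair $s_jt_j$ that has $d_2(s_j,t_j)\ge1$ in $G$.*

**Proof:** Write $s=s_j$ and $t=t_j$. The node $s$ belongs to some cluster $C$. If $t\notin C$, then Step 2 disconnects the pair. Otherwise let $p$ be the lowest common ancestor of $s$ and $t$ in the tree built for $C$.

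Suppose that $g(s)$ and $g(t)$ are both less than $g(p)+R$. By Lemma 6, each of $s,t$ either equals $p$ or is joined to $p$ by two edge-disjoint paths of total length less than $8R=1/2$. The union of these paths has length less than 1, so it contains no dummy edge. No single edge separates $s$ from $t$ in the union. Hence $d_2(s,t)<1$ in $G$, a contradiction.

We may therefore assume that $g(s)\ge g(p)+R$, the case of $t$ being symmetric. Some level $\theta$ satisfies $g(p)\le\theta<g(s)$. The $\theta$-piece $X$ that contains $s$ omits $p$, and so it omits $t$. Every surviving $s$-$t$ path stays in $C$, and must leave $X$ by its stem. $\square$

### 4.2 Cost Analysis

Fix the clusters. An edge $e$ deleted in Step 1 has $x(e)/R>1$. Any other edge lies inside at most one cluster. By Lemma 2, Step 3 deletes it only if a level falls in a fixed interval of length $x(e)$. Thus, for any choice of clusters,
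$$\Pr[e\text{ is deleted in Step 1 or Step 3}]\le x(e)/R=16\,x(e).\tag{4}$$
Lemma 1, applied to the ends of $e$, shows that Step 2 deletes $e$ with probability at most $2H_h\,x(e)/R=32H_h\,x(e)$.

For node costs we check lightness. Step 1 is $(1/R)$-light. Step 3 is $(2/R)$-light, by the last claim of Lemma 2. For Step 2, apply Lemma 1 to the set consisting of $v$ and its neighbors along edges of length at most $\lambda$. This set has diameter at most $2\lambda$, so Step 2 is $(4H_h/R)$-light. Together with Lemma 7, this proves our main theorem.

**Theorem 2** *There is a randomized polynomial-time algorithm that rounds any feasible LP solution $x$ to a 2-route multicut of expected cost at most $(32H_h+16)\,c\cdot x$. Hence 2-route multicut has an $O(\log h)$-approximation. So does its node-weighted variant.*

The proof of Lemma 7 needs little from Step 2. It uses only that the clusters are disjoint, contain all the sources, have their boundary edges deleted, and lie within distance $R$ of their centers. An ordinary multicut can provide such clusters.

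**Theorem 3** *Every graph $G$ satisfies $\gamma_2(G)\le16(\gamma_1(G)+1)$. Conversely, $\gamma_1(G)\le\gamma_2(2G)$, where $2G$ is obtained by doubling every edge of $G$.*

**Proof:** Given $x$, consider the ordinary multicut instance on $G$ consisting of all node pairs at distance greater than $R$. The vector $x/R$ is feasible for its LP, so it has a solution $M$ of cost at most $16\gamma_1(G)\,c\cdot x$. In Step 2, delete $M$ and take the components of $G-M$ as clusters, choosing any node of each as its center. Lemma 7 and (4) give the first inequality.

For the second, take an ordinary multicut instance on $G$ with LP solution $x$. Give both copies of $e$ cost $c(e)$ and length $x(e)/2$. This is a feasible 2-route LP solution of the same value. If $F$ is a 2-route cut in $2G$, then the edges with at least one copy in $F$ form a multicut of $G$ of no greater cost. $\square$

We combine this with three known facts about ordinary multicut.

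- There are instances with $h$ pairs and gap $\Omega(\log h)$ [10].
- For any lengths $x$ and any $\Delta>0$, a $K_\ell$-minor-free graph has a random partition into sets of diameter at most $\Delta$, measured in the whole graph, that cuts each edge with probability $O(\log\ell)\,x(e)/\Delta$ [7, Theorem 2]. Hence $\gamma_1=O(\log\ell)$ for these graphs.
- For fixed $\ell$, the multicut LP on these graphs can be rounded in polynomial time with a constant loss [14, 20].

**Corollary 1** *The worst-case flow-cut gap of 2-route multicut with $h$ pairs is $\Theta(\log h)$. On $K_\ell$-minor-free graphs the gap is $O(\log\ell)$, and for each fixed $\ell$ there is a constant-factor approximation.*

### 4.3 Multiway Cut and Sparsest Cut

**Corollary 2** *The 2-route multiway cut and sparsest cut problems have randomized $O(\log h)$-approximations.*

**Proof:** Multiway cut is multicut with $\binom h2$ pairs.

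For sparsest cut, minimize $c\cdot x$ subject to $x\ge 0$, $d_2(s_i,t_i)\ge b_i\ge0$ and $\sum_ib_i=1$. This is a relaxation: a set $F$ that 2-separates $N$ pairs gives the solution $x=\mathbf 1_F/N$, with $b_i=1/N$ on those pairs.

Let $L=\lceil\log_2 2h\rceil$. For $k=0,\dots,L$, run the multicut algorithm with lengths $2^kx$, and call its output $E_k$. Let $N_k$ be the number of pairs with $b_i\ge2^{-k}$. By Lemma 7, $E_k$ 2-separates all these pairs. The pairs with $b_i\ge2^{-L}$ have total $b$-value at least $1/2$, and each of them has a $k$ with $b_i/2<2^{-k}\le b_i$. Therefore $\sum_k2^{-k}N_k\ge1/4$.

Measured in the lengths $x$, the radius in run $k$ is uniform on $I_k=[2^{-k}/32,\,2^{-k}/16]$. These intervals have disjoint interiors. By (4) and Lemma 1, applied to the ends of $e$,
$$\sum_k2^{-k}\Pr[e\in E_k]\le16(L+1)x(e)+\sum_{j=1}^h\frac{32}{j}\sum_k\big|I_k\cap[\delta_j,\delta'_j)\big|\le\big(16(L+1)+32H_h\big)x(e).$$
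The least ratio $c(E_k)/N_k$ with $N_k>0$ is at most $4\sum_k2^{-k}c(E_k)$. Its expectation is $O(\log h)\,c\cdot x$. $\square$

For multiway cut this matches the lower bound on the integrality gap in [5, Lemma 5].

## 5 Node-Disjoint 2-Route Multicut

Two nodes can each have two internally disjoint paths to a common ancestor and still be separated by that ancestor. We therefore need an additional step, which partitions the graph with one node removed. We do this for every node, and arrange the partitions so that their costs telescope.

Subdivide every edge. For edge costs, move each cost to the new node and make the original nodes undeletable. For node costs, make the new nodes undeletable. We now have a node-weighted instance on a simple graph, and no pair $s_it_i$ is adjacent.

Solve the node-weighted LP and define $x$ by (1). Any two internally disjoint $s_i$-$t_i$ paths have total length at least 1. Moreover, every edge $uv$ is a shortest $u$-$v$ path, since every such path has an edge at $u$ and an edge at $v$. By Section 2, it suffices to find an $O(\log h)$-light edge set whose removal leaves no pair with two internally disjoint paths.

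Put $R=1/52$ and perform Steps 1 and 2 of Section 4. For a cluster $C$, define $B$ as before, but without dummy edges. Build $T$ from shortest paths, breaking ties in favor of fewer edges. Since every edge is a shortest path,
$$\text{no non-tree edge of }B\text{ joins a node to one of its ancestors.}\tag{5}$$
We construct two families of edge sets in $B$.

**Level cuts.** For every arc $(u,w)$ along an edge $e$, allow a jump of cost $x(e)$ to $w$ from each node of $T[u,w]$ *except the lowest common ancestor of $u$ and $w$*. Also allow a *dummy jump* of cost 1 from each node to each of its children. Let $g(v)$ be the least cost of a jump sequence from $r$ to $v$. Inequality (3) still holds.

For $\theta\ge0$, call $v$ *marked* if $g(v)\le\theta$. The *head* of $v$ is its nearest marked ancestor, possibly $v$ itself. Let $F_\theta$ be the set of edges whose ends have different heads and are not both marked.

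**Branch cuts.** Call the nodes $s_j,t_j$ *terminals*, and let $\nu(b)$ be the number of terminals in $T_b$. A child $b'$ of $b$ is *heavy* if $\nu(b')>\nu(b)/2$. For each $b$ with $\nu(b)\ge1$, partition $B-b$ as follows, measuring all distances in $B-b$.

1. Let $U=V(B)\setminus T_b$. If $b$ has a heavy child $b'$ and the distance between $T_{b'}$ and $U$ is at most $3R$, put $A_0=U\cup T_{b'}$. Otherwise put $A_0=U$. The distance to an empty set is infinite.
2. Choose $\rho_b$ uniformly from $[R,2R]$. Form the CKR partition of $B-b$ with radius $\rho_b$, using $\nu(b')$ copies of $T_{b'}$ for each child $b'$ of $b$.
3. Move all nodes within distance $\rho_b$ of $A_0$ into one new class. Let $E_b$ be the set of edges of $B-b$ between different classes.

Choose the levels as in Section 4. Among the edges with both ends in $C$, delete those that lie in some $E_b$ or in $F_\theta$ for some level $\theta$.

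### 5.1 Feasibility

**Lemma 8** *Suppose $v\in T_q$ and $g(v)<g(q)+R$. Then $B$ has a connected subgraph of length at most $8R$ that contains $q$ and $v$, and in which no third node separates them.*

**Proof:** If $v$ is $q$ or a child of $q$, take the tree path. Otherwise $q$ and $v$ are non-adjacent, by (5).

Take a cheapest jump sequence $r=z_0,\dots,z_k=v$, and let $z_i,\dots,z_k$ be its longest suffix inside $T_q$. By (3) this suffix costs less than $2R$, so it has no dummy jump. If $z_i\ne q$, extend it backward by one jump. That jump is not a dummy, because a dummy jump into $T_q$ from outside ends at $q$. We obtain a sequence without dummy jumps that starts outside $T_q\setminus\{q\}$, ends at $v$, and costs less than $3R$.

Let $A$ consist of the arcs it uses and the up arcs from $q$ to $r$. Let $D$ be the digraph formed by $A$ and all down arcs. Suppose that a node $b\ne q,v$ meets every directed $q$-$v$ path in $D$. Then $b$ is an interior node of $T[q,v]$.

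Let $X$ be the set of nodes of $D-b$ that cannot be reached from $q$ in $D-b$. It contains $v$. The root can be reached, and hence so can every node outside $T_b$. Thus $X\subseteq T_b\setminus\{b\}$. The parent of a node of $X$ lies in $X\cup\{b\}$, so $X\cup\{b\}$ is a subtree with top node $b$.

If a jump of our sequence ends at $z_j\in X$ and uses $(u,z_j)$, then $u\in X\cup\{b\}$. The path $T[u,z_j]$ lies in this subtree, and $b$ can occur on it only as the lowest common ancestor of its ends. Therefore $z_{j-1}\in X$. By induction the sequence starts in $X\subseteq T_q\setminus\{q\}$, a contradiction.

Menger's theorem now gives two internally disjoint directed $q$-$v$ paths in $D$. By Lemma 3, their total length is at most $2(d(v)-d(q))+2(3R+d(q))\le8R$. $\square$

**Lemma 9** *After the deletions, no pair $s_jt_j$ is joined by two internally disjoint paths.*

**Proof:** As before, we may assume that $s=s_j$ and $t=t_j$ lie in one cluster, and every surviving path between them stays in it. Let $p$ be their lowest common ancestor. For $v\in\{s,t\}\setminus\{p\}$, let $q_v$ be the child of $p$ toward $v$.

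Suppose that $s\neq p$ and $g(s)\ge g(q_s)+R$. At some level $\theta$, the node $q_s$ is marked and $s$ is not. The head $b$ of $s$ then lies in $T_{q_s}$, so $t\notin T_b$. Let $X\subseteq T_b$ be the set of unmarked nodes with head $b$. It contains $s$, and every edge from $X$ to a node outside $X\cup\{b\}$ is in $F_\theta$. So every surviving $s$-$t$ path passes through $b\notin\{s,t\}$, and we are done. The same argument applies to $t$.

We may thus assume that Lemma 8 gives a subgraph $J_v$ for $q_v$ and $v$, for each $v\in\{s,t\}\setminus\{p\}$. Let $Z$ consist of $p$ and the nodes $q_v$, with $s$ and $t$ excluded. If $s$ and $t$ are in different classes of the partition for some $b\in Z$, then every surviving $s$-$t$ path passes through $b$, and again we are done.

It remains to rule out that they share a class for every $b\in Z$. Each component of $T-b$ has diameter at most $2R$ in $B-b$, so $A_0$ has diameter at most $7R$. No terminal of $B-b$ is left unassigned, and $\rho_b\le2R$. Hence $B-b$ has an $s$-$t$ path $P_b$ of length at most $11R$.

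Let $J$ be the union of $T[s,t]$, the subgraphs $J_v$ and the paths $P_b$. Its length is at most $(2+16+33)R<1$. No node $b\neq s,t$ separates $s$ from $t$ in $J$:

- If $b\notin T[s,t]$, use the tree path.
- If $b\in Z$, use $P_b$.
- Otherwise $b$ is interior to some $T[q_v,v]$, and we bypass it in $J_v$.

Since $s$ and $t$ are non-adjacent, $J$ contains two internally disjoint $s$-$t$ paths. This contradicts the feasibility of $x$. $\square$

### 5.2 Cost Analysis

**Lemma 10** *The union of the sets $F_\theta$ over all levels is $(2/R)$-light.*

**Proof:** Let $e=uw\in F_\theta$, with $w$ unmarked. Since the heads differ, $T[u,w]$ has a marked node other than the lowest common ancestor. Jumps from that node give $g(u),g(w)\le\theta+x(e)$.

The node $u$ is not an ancestor of $w$. If it were, it would be the parent of $w$ by (5), and the heads would agree. So there is a jump from $u$ to $w$, which gives $\theta<g(w)\le g(u)+x(e)$.

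Both ends of $e$ thus have labels within $x(e)$ of $\theta$. For a fixed node $v$, some level lies within $\lambda$ of $g(v)$ with probability at most $2\lambda/R$. $\square$

**Lemma 11** *The union of the sets $E_b$ is $\frac2R\,(H_{2h}+1+\log_2 2h)$-light.*

**Proof:** Fix $v$ and $\lambda$. The set $E_v$, if defined, has no edge at $v$. For $b\ne v$, let $S$ consist of $v$ and its neighbors in $B-b$ along edges of length at most $\lambda$. Then $S$ has diameter at most $2\lambda$. It also lies within distance $R$ of $v$, because no edge of $B$ is longer than $R$.

If $b$ is not an ancestor of $v$, then $v\in A_0$ and $S$ is not split. So let $b$ be a proper ancestor of $v$ with $\nu(b)\ge1$, and let $b'$ be its child toward $v$. If $S$ is split, then it is split either by the ball around $A_0$ or by the CKR partition.

The ball around $A_0$ splits $S$ with probability at most $2\lambda/R$. It never does so when $b'$ is heavy. Indeed, in that case either $v\in A_0$ and the ball contains $S$, or $v$ is farther than $3R$ from $A_0$ and the ball misses $S$. When $b'$ is not heavy we have $\nu(b')\le\nu(b)/2$. This happens for at most $1+\log_2 2h$ of the ancestors under consideration.

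In the CKR partition, the $\nu(b')$ copies of $T_{b'}$ have $\delta_j=0$ and $\delta'_j\le R\le\rho_b$. We number them first in Lemma 1, where they contribute nothing. There are at most $\nu(b)$ sets in all, so this partition splits $S$ with probability at most
$$\frac{2\lambda}{R}\big(H_{\nu(b)}-H_{\nu(b')}\big).$$
Along the path from $r$ to $v$ these terms telescope to at most $2\lambda H_{2h}/R$. $\square$

Steps 1 and 2 together are $((4H_h+1)/R)$-light, as in Section 4.2. Once the clusters are fixed, later deletions at $v$ come from at most one cluster, and Lemmas 10 and 11 apply to it. The whole cut is therefore $O(\log h)$-light, and we obtain the following.

**Theorem 4** *Node-disjoint 2-route multicut, with either edge costs or node costs, has a randomized $O(\log h)$-approximation relative to the LP.*

## 6 3-Route Multicut in Series-Parallel Graphs

Series-parallel graphs are planar, so they have $\gamma_1=O(1)$. We show that $\gamma_3$ is unbounded on them.

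Fix an even $m\ge4$. We define graphs $\Gamma_k$, each with two *poles*. The graph $\Gamma_0$ is a single *unit edge*, of cost 1, between its poles. For $k\ge1$, the graph $\Gamma_k$ has nodes $v_0,\dots,v_m$ and the following parts:

- *rail edges* $v_iv_{i+2}$ for $0\le i\le m-2$;
- for $0\le i<m$, a copy of $\Gamma_{k-1}$ with poles $v_i,v_{i+1}$, called *rung $i$*;
- two new poles, one joined by an edge to $v_0$ and the other to $v_1$.

All edges other than unit edges cost $m^m$. The instance is $\Gamma_m$, with the pair $v_1v_{m-1}$ of every copy of $\Gamma_k$, $1\le k\le m$, in the construction. It has $m^m$ unit edges and $h=1+m+\dots+m^{m-1}$ pairs.

The graph is series-parallel. To see this, let $S_i$ be the part of $\Gamma_k$ formed by the rungs and rail edges among $v_i,\dots,v_m$, with ends $v_i,v_{i+1}$. Then $S_{m-1}$ is a rung. For $i<m-1$, we obtain $S_i$ by putting $v_iv_{i+2}$ in series with $S_{i+1}$ and adding rung $i$ in parallel. Finally, $\Gamma_k$ is $S_0$ in series with two edges.

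**Lemma 12** *The 3-route LP has value at most $m^m/(m-2)$.*

**Proof:** Give the unit edges length $1/(m-2)$ and all other edges length 0. Only rungs join nodes $v_i$ of different parity. By induction, every path between the poles inside a copy of $\Gamma_k$ therefore uses a unit edge.

Consider the pair of one copy, and let $1\le i\le m-2$. The rest of the instance is attached to this copy only through $v_0$ and $v_1$. So removing rung $i$ and the two edges $v_{i-1}v_{i+1}$ and $v_iv_{i+2}$ disconnects the pair. Of any three edge-disjoint paths for the pair, one must thus cross rung $i$ from pole to pole. Together the three paths use at least $m-2$ unit edges. $\square$

**Lemma 13** *Every 3-route cut costs at least $m^m-(m-1)^m$.*

**Proof:** We may assume that only unit edges are deleted. Call a copy *broken* if no path between its poles survives inside it. In a copy of $\Gamma_k$ with $k\ge1$, any unbroken rung connects the poles by way of the rails. By induction, a broken copy has lost all its unit edges.

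Every copy with $k\ge1$ has a broken rung. Otherwise its pair would be joined by three edge-disjoint paths: one along the odd rail, one through rungs $1,\dots,m-2$, and one through rung 0, the even rail and rung $m-1$. By induction, at most $(m-1)^k$ unit edges survive in a copy of $\Gamma_k$. $\square$

The gap is thus at least $(1-1/e)(m-2)$, while $m^{m-1}\le h\le m^m$.

**Theorem 5** *For infinitely many $h$, there is a 3-route multicut instance with $h$ pairs on a series-parallel graph whose flow-cut gap is $\Omega(\log h/\log\log h)$.*

## 7 Conclusions

For edge-disjoint paths and edge costs, rounding the 2-route LP loses only a constant factor more than rounding the ordinary multicut LP on the same graph. This determines the worst-case gap, up to constants, for the single-source, multiway cut and multicut problems.

Several questions remain. Theorem 3 compares integrality gaps, and we do not know whether an arbitrary approximation algorithm for multicut can be converted into one for 2-route multicut with a constant loss. A constant factor for 2-route multiway cut would need a stronger lower bound than this LP provides. Finally, it would be interesting to know whether the gap is $O(\log h)$ for every fixed $K$. By Theorem 5, this cannot follow from a constant-factor comparison with ordinary multicut on the same graph.
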